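\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{center}
{\Large\bf A Characterization of Weighted Games\\ That Are Close to Ideal Games}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{quote}
{\bf Abstract.} Beimel, Tassa and Weinreb, Farr\`as and Padr\'o, and Hameed and Slinko described ideal weighted access structures as compositions of a few very special games. We ask which weighted games become ideal when a vanishing fraction of all coalitions change their status, the new game not being required to be weighted. Up to a vanishing fraction of coalitions, these are exactly the ideal weighted games and the compositions of $k$-out-of-$n$ games with one oceanic game. An oceanic game has major players of one common weight and minor players whose weights are arbitrary, but each negligible against their Euclidean norm. If there are only minor players, one-bit shares suffice. The constructions are asymptotic existence proofs and give no useful rate of convergence.
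\end{quote}

\section{Introduction}

A perfect secret sharing scheme lets certain coalitions of players recover a secret and tells the other coalitions nothing. The successful coalitions form a simple game, the access structure of the scheme. The game is called ideal if it can be realised with shares no larger than the secret.

Very few weighted games are ideal. Beimel, Tassa and Weinreb (2008) and Farr\`as and Padr\'o (2012) reduced their description to short lists of indecomposable games. Hameed and Slinko (2013) studied how these may be composed. According to their theorem, an ideal weighted game is a chain of $k$-out-of-$n$ games followed by a last part with at most three levels of players. Kvasov and Slinko (2026) have since determined the games into which every weighted game can be substituted without loss of weightedness.

All these results are exact, and a single certificate made of a few coalitions is enough to exclude a game. It is therefore natural to ask how much of the classification survives if a small fraction of the coalitions may be treated wrongly. \emph{Which weighted games are close to ideal games?} One might expect only the games close to ideal weighted ones. We show that this is false and give the complete answer. The chain of $k$-out-of-$n$ games survives, but one new kind of last factor appears, and it may have any number of levels.

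The closest earlier work is that of Farr\`as and Guiot (2024). They approximate every weighted game on $n$ players, in the same distance, by a game with a perfect scheme of share size $n^{1+o(1)}$. For each fixed error $\varepsilon$ we need only $n+O_\varepsilon(1)$ bits for all the players together, and just one bit per player when all weights are small. Our constants are enormous, so this improvement is purely asymptotic. For equal weights, short shares with a gap around the threshold were obtained by Chen et al.\ (2007) and Lin et al.\ (2019). Einy and Haimanko (2026) use the same distance to measure how far a game is from being weighted. Our proofs do not depend on the list of ideal weighted games.

Section~2 fixes the terminology and introduces oceanic games.

Section~3 contains the main idea. A player raises the rank of a coalition in a matroid by $0$ or $1$. Nevertheless, we build binary matroids in which the rank of a random coalition behaves as if each player contributed a prescribed fraction of a unit, with an error negligible against the fluctuation of the coalition's size.

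In Section~4 these matroids are used to share several secrets, with different quotas, by one-bit shares. It follows that a weighted game whose weights are all small against their Euclidean norm is close to a port of a binary matroid.

Section~5 adds heavy players to the construction and proves the bound $n+O_\varepsilon(1)$. Section~6 shows, by counting ranks along a chain of matroid minors, that in a game close to an ideal one the heavy players are severely restricted whenever the light ones matter.

In Section~7 we prove that the weighted games close to ideal games are precisely those close to an ideal weighted game or to a composition
\[
H_1\circ\cdots\circ H_s\circ O,
\]
where each $H_i$ is a $k_i$-out-of-$n_i$ game and $O$ is oceanic. The Appendix shows that the second alternative cannot be omitted.

\section{Preliminaries}

\subsection{Simple Games}

A \emph{game} is a finite set $P$ of players with a family of \emph{winning} coalitions that is closed under taking supersets. Dummies are allowed. So are the two \emph{constant} games, in which all coalitions win or all lose, and we count them as weighted and ideal. For nonnegative weights $w$ we put $w(X)=\sum_{i\in X}w_i$. In the \emph{weighted} game $[q;w]$ a coalition $X$ wins if and only if $w(X)\ge q$. The $k$-out-of-$n$ game, $1\le k\le n$, is $H_{n,k}=[k;1,\ldots,1]$. We write $X+x$ and $X-y$ for $X\cup\{x\}$ and $X\setminus\{y\}$.

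The composition $H_{n,k}\circ G$ has the players of $G$ and $n-1$ further players. A coalition wins if it has at least $k$ of the further players, or has $k-1$ of them and contains a winning coalition of $G$. Longer compositions are bracketed from the right.

If $B\subseteq P$ and $Y\subseteq P\setminus B$, the \emph{section} $G[Y]$ is the game on $B$ in which $X$ wins when $X\cup Y$ wins in $G$.

\begin{definition}
The distance $d(G,G')$ between two games on $P$ is the fraction of subsets of $P$ that win in exactly one of them. The games are \emph{$\varepsilon$-close} if $d(G,G')\le\varepsilon$.
\end{definition}

\begin{definition}
The \emph{mesh} of a nonzero weight vector $v$ is $\max_i v_i/\|v\|$, where $\|v\|^2=\sum_i v_i^2$. A game is \emph{$\tau$-oceanic} if it has the form
\[
[q;a,\ldots,a,v_1,\ldots,v_n],
\]
with $m\ge0$ \emph{major} players of a common weight $a$ and with $v$ of mesh at most $\tau$.
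\end{definition}

The name is borrowed from Milnor and Shapley (1978), whose major players need not have equal weights.

\subsection{Ideal Games and Linear Schemes}

A game is \emph{ideal} if it has a perfect scheme in which no share has more possible values than the secret. Adding dummies preserves this property. So does passing to a section $G[Y]$: if $Y$ loses, condition the scheme on a possible value of the shares of $Y$.

\begin{theorem}[Brickell \& Davenport, 1991]\label{BD}
Every ideal game on $P$ is the \emph{port} of a matroid on $P\cup\{p\}$, that is, a coalition wins if and only if it spans $p$.
\end{theorem}

Dummies may be taken to be loops, and in a constant game $p$ is a loop or a coloop. We use three elementary properties of ports.
\begin{itemize}
\item[(M1)] Minimal winning coalitions are independent.
\item[(M2)] If $X$ is independent and losing and $X+x$ wins, then $X+x$ is independent.
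\item[(M3)] An independent winning coalition contains only one minimal winning coalition.
\end{itemize}

In a \emph{linear scheme} over a finite field $\F$ the shares are linear functions of one or more secrets, which are vectors over $\F$, and of independent uniform elements of $\F$. A coalition \emph{learns exactly} a set of secrets if its shares determine them and have a joint distribution that depends on no other secret. The following facts are standard.
\begin{itemize}
\item[(L1)] If the only secret is one element of $\F$, every coalition learns either the secret or nothing. So the scheme is perfect for some game. This game is ideal if each share is one element of $\F$.
\item[(L2)] Running $e$ independent copies of a binary linear scheme gives a linear scheme over $\F_{2^e}$ in which the same coalitions learn the same secrets.
\item[(L3)] Let the shares of an outer linear scheme be the secrets of inner linear schemes with independent randomness. The result is a linear scheme. A coalition that learns exactly the outer shares of a set $A$ learns what $A$ learns.
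\end{itemize}
Shamir's (1979) scheme realises $H_{n,k}$ linearly, with one-element shares, whenever $|\F|>n$.

\subsection{Random Coalitions}

Unless stated otherwise, probabilities refer to a uniformly random coalition $X$. We denote by $Z$ a standard normal variable and by $\Phi$ its distribution function. If $v$ has mesh at most $\tau$ and $S=(2v(X)-v(P))/\|v\|$, then the Berry--Esseen theorem gives
\begin{equation}\label{BE}
|\Pr[S\le y]-\Phi(y)|\le\tau\qquad\text{for all }y.
\end{equation}
In particular, $S$ lies in a given interval of length $\ell$ with probability at most $\ell+2\tau$.

\begin{lemma}\label{tilt}
Let a family $\mathcal B$ contain a fraction $\delta$ of the subsets of $P$. If $Y$ contains each player $i$ independently with probability $\frac12+t_i$, then $\Pr[Y\in\mathcal B]\le\sqrt\delta\,\exp(2\sum_i t_i^2)$.
\end{lemma}

\begin{proof}
The density of $Y$ with respect to the uniform distribution has second moment $\prod_i(1+4t_i^2)$. Apply the Cauchy--Schwarz inequality.
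\end{proof}

\section{Rank Functions of Fractional Slope}

For a subspace $U\subseteq\F_2^b$ and $X\subseteq\{1,\ldots,b\}$, let $r_U(X)$ be the rank of the unit vectors $e_i$, $i\in X$, in $\F_2^b/U$. Put
\[
\alpha(U)=\tfrac4b\Cov(r_U(X),|X|),\qquad \beta(U)=\tfrac4b\Var r_U(X).
\]
These numbers do not change when $U$ is replaced by the direct sum $U^{\oplus m}\subseteq\F_2^{bm}$. For every real $c$,
\begin{equation}\label{noise}
\tfrac4b\Var\bigl(r_U(X)-c|X|\bigr)=\beta(U)-\alpha(U)^2+(\alpha(U)-c)^2.
\end{equation}
We want to lower the slope $\alpha$ while keeping the noise $\beta-\alpha^2$ small. To do so we alternate direct sums and truncations, as in the construction of laminar matroids (Fife \& Oxley, 2017). Each truncation will affect only rare coalitions, in the spirit of the tribes function of Ben-Or and Linial (1985).

\begin{lemma}\label{trunc}
Let $\beta(U)>0$, $t>0$ and $\lambda=\Var\min(Z,t)$. There are subspaces $U^{(m)}$ of $\F_2^{bm}$ containing $U^{\oplus m}$ such that
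\[
\alpha(U^{(m)})\to\Phi(t)\,\alpha(U),\qquad \beta(U^{(m)})\to\lambda\,\beta(U)\qquad(m\to\infty).
\]
\end{lemma}

\begin{proof}
Let $R=r_{U^{\oplus m}}(X)$ have mean $\mu$ and standard deviation $s$. Note that $s\to\infty$. Put $k=\lceil\mu+ts\rceil$. Choose a uniformly random linear map $\F_2^{bm}/U^{\oplus m}\to\F_2^k$, and let $U^{(m)}$ be the preimage of its kernel.

For fixed $X$ the new rank $R'=r_{U^{(m)}}(X)$ is the rank of a uniformly random $k\times R$ matrix. The expected number of nontrivial dependencies among its rows (if $k\le R$) or its columns (if $R\le k$) is at most $1$. Hence $\min(R,k)-R'\ge j$ with probability at most $1/(2^j-1)$. We can therefore fix the map so that the mean of $(\min(R,k)-R')^2$ over $X$ is bounded by an absolute constant. Then
\[
\frac{R'-\mu}{s}-\min\Bigl(\frac{R-\mu}{s},\,t\Bigr)\to0\quad\text{in }L^2 .
\]
The pair $(R,|X|)$ is a sum of $m$ independent copies of a bounded random vector. After standardisation it has bounded fourth moments and converges in law to a normal pair with correlation $\rho=\alpha(U)/\sqrt{\beta(U)}$. Consequently $\beta(U^{(m)})\to\lambda\beta(U)$ and
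\[
\alpha(U^{(m)})\to\sqrt{\beta(U)}\,\rho\,\E[Z\min(Z,t)]=\alpha(U)\Phi(t),
\]
where the last step is integration by parts.
\end{proof}

\begin{proposition}\label{slopes}
Fix $T\ge1$. One can choose, for each $n$, subspaces $0=U_0\subseteq U_1\subseteq\cdots\subseteq U_T$ of $\F_2^n$ so that
\[
\Var\Bigl(r_{U_u}(X)-\bigl(1-\tfrac{u}{2T}\bigr)|X|\Bigr)=o(n),\qquad u=0,\ldots,T.
\]
\end{proposition}

\begin{proof}
Fix $t>0$ and put $\eta=1-\Phi(t)$. For $x\ge0$ we have $\Pr[Z>t+x]\le\eta e^{-tx}$, so $\E(Z-t)_+^2\le2\eta/t^2$. Since $\min(Z,t)=Z-(Z-t)_+$ and $\Cov(Z,(Z-t)_+)=\eta$,
\[
\lambda=1-2\eta+\Var(Z-t)_+\le(1-\eta)^2+2\eta/t^2 .
\]
Also $(1-\eta)^2\le\lambda\le1$, by the Cauchy--Schwarz inequality and because $z\mapsto\min(z,t)$ is $1$-Lipschitz. So for $l\le l_0=\lceil1/\eta\rceil$,
\[
0\le\lambda^l-(1-\eta)^{2l}\le 2l\eta/t^2\le4/t^2 .
\]

Start with the zero subspace of $\F_2^1$, for which $\alpha=\beta=1$. Apply Lemma~\ref{trunc} $l_0$ times with sufficiently large $m$, each time replacing the earlier subspaces by their $m$-fold direct sums. This gives a chain $0=V_0\subseteq\cdots\subseteq V_{l_0}$ in some $\F_2^b$ with
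\[
|\alpha(V_l)-(1-\eta)^l|\le\eta,\qquad\beta(V_l)-\alpha(V_l)^2\le5/t^2 .
\]
The numbers $(1-\eta)^l$ fall from $1$ to below $\frac12$ in steps of at most $\eta$. Given $u$, take the least $l$ with $(1-\eta)^l\le1-u/(2T)$. Let $U_u$ be the direct sum of $\lfloor n/b\rfloor$ copies of $V_l$ and the zero subspace on the remaining coordinates. By \eqref{noise}, the variance in question is at most $(5/t^2+4\eta^2)n/4+b$. Now let $t$ tend to infinity sufficiently slowly with $n$.
\end{proof}

\section{Several Quotas with One-Bit Shares}

\subsection{Equal weights}

\begin{proposition}\label{equal}
Fix real numbers $\theta_1<\cdots<\theta_T$, and put $Z_n=(2|X|-n)/\sqrt n$. For all large $n$ there are a binary linear scheme on $n$ players, with one-bit shares and $T$ secrets of $C=\lceil n^{1/6}\rceil$ bits each, and a function $L$ from coalitions to $\{0,\ldots,T\}$, such that
\begin{itemize}
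\item[(i)] with probability $1-O(n^{-1/6})$ the coalition $X$ learns exactly the first $L(X)$ secrets;
\item[(ii)] with probability $1-o(1)$ we have $L(X)=|\{u:\theta_u\le Z_n\}|$.
\end{itemize}
\end{proposition}

\begin{proof}
Take the subspaces of Proposition~\ref{slopes}. Let $E_X$ be the span of the $e_i$ with $i\in X$, and let $\bar U_u$ be the image of $U_u$ in $\F_2^n/E_X$. Its dimension is $f_u=\dim U_u+r_{U_u}(X)-|X|$. Put
\[
\kappa_u=\Bigl\lfloor\E(f_u-f_{u-1})-\frac{\theta_u\sqrt n}{4T}\Bigr\rfloor+\pi_u,\qquad D_u=f_u-(\kappa_1+\cdots+\kappa_u),
\]
where the integers $\pi_u\in\{1,\ldots,\lceil n^{1/3}\rceil\}$ will be chosen shortly. Let $L=L(X)$ be the least $u\in\{0,\ldots,T\}$ that minimises $D_u$. By Proposition~\ref{slopes},
\[
\frac{4T}{\sqrt n}(D_u-D_{u-1})-(\theta_u-Z_n)\to0\quad\text{in probability.}
\]
As $Z_n$ is asymptotically normal, (ii) follows. It also follows that $D_u<D_{u-1}$ for some $X$ when $n$ is large. Since $f_u\ge f_{u-1}$, this shows that $\kappa_u>0$.

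Call $X$ \emph{separated} if $D_u\ge D_L+(T+1)C$ for all $u\ne L$. We make most coalitions separated by the isolation argument of Mulmuley, Vazirani and Vazirani (1987). Choose the $\pi_u$ independently and uniformly. For fixed $X$ and $u<u'$, the difference $D_{u'}-D_u$ contains $\pi_{u'}$ with coefficient $-1$. So it is less than $(T+1)C$ in absolute value with probability $O(n^{-1/6})$. Hence we can fix the $\pi_u$ so that all but a fraction $O(n^{-1/6})$ of the coalitions are separated.

For $u=1,\ldots,T$ choose $\kappa_u$ \emph{constraint vectors} and $C$ \emph{secret vectors} of level $u$, independently and uniformly from $U_u$. For a fixed separated $X$ consider two conditions on their images in $\F_2^n/E_X$:
\begin{itemize}
\item[(a)] the constraint vectors of levels at most $L$ span $\bar U_L$;
\item[(b)] all the chosen vectors of levels above $L$ are linearly independent modulo $\bar U_L$.
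\end{itemize}
If (a) fails, some nonzero functional on $\bar U_L$ vanishes on the vectors in question. Let $u<L$ be the largest index for which it vanishes on $\bar U_u$. There are at most $2^{f_L-f_u}$ functionals with this index. Each vanishes on the constraint vectors of levels $u+1,\ldots,L$ with probability $2^{-(\kappa_{u+1}+\cdots+\kappa_L)}$. So (a) fails with probability at most $\sum_{u<L}2^{D_L-D_u}$.

As for (b), there are at most $2^{\kappa_{L+1}+\cdots+\kappa_u+TC}$ nontrivial combinations whose highest level is $u$. Each is uniform in $\bar U_u/\bar U_L$, a space of dimension $f_u-f_L$. So (b) fails with probability at most $\sum_{u>L}2^{D_L-D_u+TC}$.

The two bounds add up to at most $T2^{-C}$. Fix the vectors so that (a) and (b) hold for all but a fraction $O(n^{-1/6})$ of the coalitions. Let $K$ be the span of all constraint vectors. For these coalitions $E_X+K$ contains the secret vectors of levels at most $L$, and the other secret vectors are independent modulo $E_X+K$. By (ii), one of these coalitions has $L=0$. Thus all the secret vectors are independent modulo $K$.

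The dealer picks a uniformly random functional $\xi$ on $\F_2^n$ that vanishes on $K$ and whose values on the secret vectors of level $u$ are the bits of the $u$th secret. Player $i$ receives $\xi(e_i)$. A coalition satisfying (a) and (b) computes the first $L$ secrets. The other secrets can be changed arbitrarily by adding to $\xi$ a functional that vanishes on $E_X+K$, and this does not change the shares of $X$. This proves (i).
\end{proof}

\subsection{Arbitrary small weights}

A class of players of nearly equal weight can now imitate $T$ virtual players who hold long shares. The number of classes is unbounded, so their contributions must be added economically. We add them with carries, an idea used by Beimel and Weinreb (2006) for exact weighted games.

\begin{theorem}\label{ocean}
For every $N\ge1$ and $\varepsilon>0$ there is $\tau>0$ with the following property. Let $v$ have mesh at most $\tau$, and let $q_1,\ldots,q_N$ be real numbers. Then there is a binary linear scheme with one-bit secrets $s_1,\ldots,s_N$ and one-bit shares in which all but a fraction $\varepsilon$ of the coalitions $X$ learn exactly those $s_l$ for which $v(X)\ge q_l$.
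\end{theorem}

\begin{proof}
Assume $\varepsilon<1$ and $\|v\|=1$. With $S$ as in \eqref{BE}, the condition $v(X)\ge q_l$ takes the form $S\ge y_l$. Choose $M$ and $\gamma>0$ so that $\Phi(-M)=\varepsilon/(4N)$ and $21\sqrt\gamma\le\varepsilon/(8N)$. Below, $o(1)$ refers to $\tau\to0$ and is uniform in $v$ and the $y_l$. Moving each $y_l$ to the nearest point of $[-M,M]$ affects at most a fraction $\varepsilon/4+o(1)$ of the coalitions. So we assume $|y_l|\le M$.

\medskip\noindent\emph{Step 1: virtual players.}
Let $P_j=\{i:(1+\gamma)^{-j}\le v_i<(1+\gamma)^{1-j}\}$, $n_j=|P_j|$ and $b_j=(1+\gamma)^{-j}\sqrt{n_j}$. Then $\sum b_j^2\le1$. Every nonempty class has $j\ge j_0=\log(1/\tau)/\log(1+\gamma)$, and $j_0\to\infty$. We keep only the classes in $\mathcal J=\{j\ge j_0:b_j\ge1/j\}$ and give all other players the share $0$. For $j\in\mathcal J$,
\begin{equation}\label{big}
n_j\ge(1+\gamma)^{2j}/j^2 .
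\end{equation}
Put $S_j=(2|X\cap P_j|-n_j)/\sqrt{n_j}$. Rounding the weights down and dropping classes gives
\[
\Bigl\|S-\sum_{j\in\mathcal J}b_jS_j\Bigr\|_{L^2}\le\gamma+\Bigl(\sum_{j\ge j_0}j^{-2}\Bigr)^{1/2}=\gamma+o(1).
\]

Let $T=\lceil8/\gamma^2\rceil$ and $\theta_u=\gamma(u-T/2)$ for $u=1,\ldots,T$. Apply Proposition~\ref{equal} to each class in $\mathcal J$, and let $L_j$ be the value of its function $L$ at $X\cap P_j$. For every real $z$,
\[
\bigl|\,\gamma|\{u:\theta_u\le z\}|-z-\gamma T/2\,\bigr|\le\gamma+(|z|-\gamma T/2)_+\le\gamma+\gamma z^2/4 .
\]
Since $\E S_j^4\le3$, part (ii) of the proposition and \eqref{big} give $\Var(\gamma L_j-S_j)\le4\gamma^2$ for all $j\in\mathcal J$ once $\tau$ is small. The classes are independent. Therefore
\[
S'=\sum_{j\in\mathcal J}\gamma b_j(L_j-\E L_j)\quad\text{satisfies}\quad\|S-S'\|_{L^2}\le4\gamma,\quad\Var S'\le4 .
\]
Introduce virtual players $(j,u)$ for $j\in\mathcal J$ and $1\le u\le T$. We say that $(j,u)$ is \emph{present} if $u\le L_j$.

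\medskip\noindent\emph{Step 2: adding up.}
Let $d_0=\lfloor\log_2j_0\rfloor$ and $\mathcal J_d=\mathcal J\cap[2^d,2^{d+1})$. For $j\in\mathcal J_d$ put $c_j=\lfloor4^d\gamma b_j\rfloor\le4^d$. Given a set of virtual players with $\ell_j$ members in class $j$, define integers $A_d$ for $d\ge d_0$ downwards. Put $A_d=0$ beyond the last nonempty $\mathcal J_d$, and otherwise
\begin{equation}\label{carry}
A_d=\sum_{j\in\mathcal J_d}c_j\ell_j-\Bigl\lfloor\sum_{j\in\mathcal J_d}c_j\E L_j\Bigr\rfloor-8^d+\bigl|\{k\in\mathbb Z:-8^d<k\le8^d,\ A_{d+1}\ge4k\}\bigr| .
\end{equation}
The last two terms add up to the point of $[-8^d,8^d]$ nearest to $\lfloor A_{d+1}/4\rfloor$.

Evaluate these integers at the set of present virtual players. Let $S'_d$ be the part of $S'$ with $j\ge2^d$. By Chebyshev's inequality, $|S'_{d+1}|\le2^d$ for all $d\ge d_0$, except with probability at most $\sum_{d\ge d_0}4^{1-d}=o(1)$. Projection onto $[-2^d,2^d]$ is $1$-Lipschitz and on this event fixes $S'_{d+1}$. Hence on this event
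\[
|4^{-d}A_d-S'_d|\le|4^{-d-1}A_{d+1}-S'_{d+1}|+(T2^d+2)4^{-d},
\]
and summation gives $|4^{-d_0}A_{d_0}-S'|=o(1)$. So the conditions $S\ge y_l$ and $A_{d_0}\ge4^{d_0}y_l$ disagree with probability at most
\[
\Pr[|S-S'|>\sqrt\gamma]+\Pr[|S-y_l|\le2\sqrt\gamma]+o(1)\le16\gamma+4\sqrt\gamma+o(1)\le\frac{\varepsilon}{8N}.
\]
The first condition holds, and also fails, with probability at least $\varepsilon/(4N)-o(1)$. Thus the second is not constant.

\medskip\noindent\emph{Step 3: the scheme.}
By \eqref{carry}, a condition $A_d\ge k$ is an unweighted threshold gate with at most $g_d=(T+2)8^d$ inputs. The inputs are $c_j$ copies of each $(j,u)$ with $j\in\mathcal J_d$, and conditions of the form $A_{d+1}\ge k'$. Expand $A_{d_0}\ge4^{d_0}y_l$ into a formula of such gates and eliminate the constant ones. Share $s_l$ down this formula, as in Benaloh and Leichter (1988), independently for each $l$. At a gate with $g$ inputs, share each bit by Shamir's scheme over $\F_{2^g}$. This is $\F_2$-linear and turns one bit into $g^2$ bits. Every set of virtual players now learns exactly the secrets whose formulas it satisfies.

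A virtual player $(j,u)$ with $j\in\mathcal J_d$ receives at most $N\prod_{e\le d}g_e^2=2^{O(d^2)}$ bits. Since $j\ge2^d$ and $d\ge d_0\to\infty$, \eqref{big} shows that this is less than $n_j^{1/6}$ when $\tau$ is small. Pad these bits with zeros and use them as the $u$th secret in the scheme of class $P_j$. By Proposition~\ref{equal}(i) and \eqref{big}, the coalition $X$ learns exactly the shares of the present virtual players, except with probability $\sum_{j\in\mathcal J}O(n_j^{-1/6})=o(1)$. By (L3) we have the required scheme, with total error at most $\varepsilon/4+\varepsilon/8+o(1)\le\varepsilon$.
\end{proof}

For $N=1$, fact (L1) shows that the scheme is perfect on the exceptional coalitions too.

\begin{corollary}\label{binary}
For every $\varepsilon>0$ there is $\tau>0$ such that every game $[q;v]$ with $v$ of mesh at most $\tau$ is $\varepsilon$-close to a port of a binary matroid, that is, to a game with an ideal linear scheme for a one-bit secret.
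\end{corollary}

\section{Constructions with Heavy Players}

\begin{proposition}\label{suff}
For every $\varepsilon>0$ there is $\tau>0$ such that $H_1\circ\cdots\circ H_s\circ O$ is $\varepsilon$-close to an ideal game whenever $s\ge0$, each $H_i$ is a $k_i$-out-of-$n_i$ game, and $O$ is $\tau$-oceanic.
\end{proposition}

\begin{proof}
Let $\tau_0$ be given by Corollary~\ref{binary}. Choose $\tau\le\tau_0$ so that Theorem~\ref{ocean} applies for all $N\le\tau_0^{-2}+1$. Let $O=[q;a,\ldots,a,v]$ have $m$ major players. By (L2) we may work over a field $\F_{2^e}$ as large as we please.

If $m\ge\tau_0^{-2}$, the whole weight vector has mesh at most $\tau_0$, and Corollary~\ref{binary} applies to $O$. Otherwise observe that $\ell$ major players and a set $Y$ of other players win if and only if
\[
\ell+|\{l\in\{0,\ldots,m\}:v(Y)\ge q-la\}|\ge m+1 .
\]
Use Shamir's scheme for $H_{2m+1,m+1}$. Give $m$ of the shares to the major players. Distribute the other $m+1$ by Theorem~\ref{ocean} with the quotas $q-la$.

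In both cases, by (L1) and (L3), $O$ is $\varepsilon$-close to a game $O'$ that has a linear scheme with one-element shares. Shamir's scheme and (L3) give such a scheme for $H_1\circ\cdots\circ H_s\circ O'$. Finally, $d(H\circ G,H\circ G')\le d(G,G')$ for every $k$-out-of-$n$ game $H$.
\end{proof}

For a general weighted game, number the players so that $w_1\ge w_2\ge\cdots$, with $w_i=0$ beyond the last player, and put $\sigma_i^2=\sum_{j\ge i}w_j^2$. An \emph{$h$-junta} is a game in which all players after the $h$th are dummies. The next lemma and the case distinction that follows it are a form of the critical index argument of Servedio (2007).

\begin{lemma}\label{junta}
If $k\le h$ and $w_k>0$, then $[q;w]$ is $(k^{-1/2}+\sigma_{h+1}^2/w_k^2)$-close to an $h$-junta.
\end{lemma}

\begin{proof}
Replace the weight contributed by the players after the $h$th by its mean. By Chebyshev's inequality the change is less than $w_k/2$, except with probability $\sigma_{h+1}^2/w_k^2$. Such a change matters only if the weight contributed by the first $h$ players lies in a certain open interval of length $w_k$. Once players $k+1,\ldots,h$ are fixed, the subsets of $\{1,\ldots,k\}$ for which this happens form an antichain (Erd\H os, 1945). By Sperner's theorem they have probability at most $k^{-1/2}$.
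\end{proof}

\begin{theorem}\label{total}
For every $\varepsilon>0$ there is $C$ such that every weighted game is $\varepsilon$-close to a constant game or to a game with the following property. It has a perfect binary linear scheme for a one-bit secret in which at most $C$ players receive more than one bit, and nobody receives more than $C$ bits.
\end{theorem}

\begin{proof}
Let $N=\lceil2/\varepsilon\rceil$, and let $\tau<1$ be given by Theorem~\ref{ocean} for $N$ and $\varepsilon/2$. Put $k=\lceil4/\varepsilon^2\rceil$, and choose $h_0\ge k$ with $(1-\tau^2)^{h_0+1-k}\le\varepsilon\tau^2/2$. Assume that $G=[q;w]$ is not constant.

A nonconstant $h_0$-junta has a binary linear scheme with shares of at most $2^{h_0}$ bits: split the secret additively within each minimal winning coalition. This settles the case $w_{h_0+1}=0$. It also settles the case where $w_i>\tau\sigma_i$ for all $i\le h_0$, by Lemma~\ref{junta}, since then
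\[
\sigma_{h_0+1}^2\le(1-\tau^2)^{h_0+1-k}\sigma_k^2\le\varepsilon w_k^2/2 .
\]

In the remaining case the weights after the $h$th have mesh at most $\tau$ for some $h<h_0$. Write a coalition as $X\cup Y$, where $X$ is its part among the first $h$ players. Choose quantiles $0=q_0\le q_1\le\cdots\le q_N<q_{N+1}=\infty$ with $\Pr[q_l<w(Y)<q_{l+1}]\le1/(N+1)$ for all $l$. Let $X\cup Y$ win in $G'$ if $w(Y)\ge q_l$ and $w(X)\ge q-q_l$ for some $l\le N$. For fixed $X$, the games $G$ and $G'$ disagree only when $w(Y)$ lies in one particular interval $(q_l,q_{l+1})$. So $d(G,G')\le\varepsilon/2$.

For each $l$ split the secret at random as $s_l+s'_l$, except that $s_0=0$, and that $s'_l=0$ when $q_l\ge q$. When $q_l<q$, share $s'_l$ among the first $h$ players with quota $q-q_l$. Share $s_1,\ldots,s_N$ among the other players by Theorem~\ref{ocean}. By (L1) and (L3) the scheme is perfect for a game that is $\varepsilon/2$-close to $G'$. We may take $C=(N+1)2^{h_0}$.
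\end{proof}

\section{Restrictions on Heavy Players}

The exceptional players of Theorem~\ref{total} cannot be avoided. As more light players join a coalition, the game left to the heavy ones passes through a chain of sections. In a matroid each change of section costs a unit of rank, and there is little rank to spend.

Consider weighted games $G_n=[q;w]$ on $B\cup R$. The set $B$ is fixed, while $q$, $w$ and $R$ depend on $n$. Limits are taken in $[-\infty,\infty]$ as $n\to\infty$. We make two assumptions.
\begin{itemize}
\item[(A)] For $i,j\in B$ the limits $a_i=\lim w_i$ and $\lim(w_i-w_j)$ exist, and $a_i>0$. The limit
\[
\phi(X)=\lim\bigl(w(X)+\tfrac12w(R)-q\bigr)
\]
exists for every $X\subseteq B$ and is finite for at least one.
\item[(B)] The sum $\sum_{i\in R}w_i^2$ is bounded. There are sets $Q\subseteq R$ such that $\max_{i\in Q}w_i\to0$ and $\sum_{i\in Q}w_i^2$ is bounded away from zero.
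\end{itemize}
Put $B_\infty=\{i\in B:a_i=\infty\}$ and $B_0=B\setminus B_\infty$.

\begin{proposition}\label{structure}
Suppose that (A) and (B) hold and that $d(G_n,G'_n)\to0$ for some ideal games $G'_n$. Then
\begin{itemize}
\item[(i)] the numbers $a_i$, $i\in B_0$, are all equal;
\item[(ii)] there are a partition $B_\infty=B_1\cup\cdots\cup B_s$, integers $0\le k_i\le|B_i|$ and a real number $c$ with the following property. For $X\subseteq B_\infty$, the value $\phi(X)$ is $\infty$, $c$ or $-\infty$ according as the \emph{profile} $(|X\cap B_1|,\ldots,|X\cap B_s|)$ is lexicographically greater than, equal to or less than $(k_1,\ldots,k_s)$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $c_1>\cdots>c_J$ be the finite values of $\phi$, and put $c_0=\infty$ and $c_{J+1}=-\infty$. For $0\le j\le J$ let $F_j$ be the game on $B$ in which $X$ wins when $\phi(X)\ge c_j$.

\medskip\noindent\emph{Step 1: for large $n$ there are $Y_0\subseteq\cdots\subseteq Y_J\subseteq R$ with $G'_n[Y_j]=F_j$.}
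Write $z(Y)=w(Y)-\frac12w(R)$. Choose real numbers $z_j$ and $\zeta>0$ with $[z_j-2\zeta,z_j+2\zeta]\subset(-c_j,-c_{j+1})$. For large $n$, we have $G_n[Y]=F_j$ whenever $|z(Y)-z_j|\le2\zeta$. Call $Y$ \emph{good} if $G_n[Y]=G'_n[Y]$. The fraction of subsets of $R$ that are not good is at most $2^{|B|}d(G_n,G'_n)\to0$.

Let $\omega_i$, $i\in R$, be independent and uniform in $[0,1]$. Put $u_i=w_i/\sum_{j\in Q}w_j^2$ for $i\in Q$, and $u_i=0$ otherwise. The sets $Y(t)=\{i:\omega_i\le\frac12+tu_i\}$ increase with $t$. For fixed $t$, Lemma~\ref{tilt} and (B) show that $Y(t)$ is good with probability $1-o(1)$. The difference $z(Y(t))-z(Y(0))$ has mean $t$ and variance at most $|t|\max_{i\in Q}w_i\to0$. By Chebyshev's inequality there is a constant $K$ such that $|z(Y(0))|\le K$ with probability at least $\frac12$.

Let $t$ run over the finitely many multiples of $\zeta$ in $[z_0-K-\zeta,z_J+K+\zeta]$. For large $n$ there is an outcome in which $|z(Y(0))|\le K$, all these $Y(t)$ are good, and $|z(Y(t))-z(Y(0))-t|\le\zeta$ for all these $t$. Take $Y_j=Y(t_j)$, where $t_j$ is a multiple of $\zeta$ nearest to $z_j-z(Y(0))$.

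\medskip\noindent\emph{Step 2: counting ranks.}
Fix such an $n$. By Theorem~\ref{BD}, $G'_n$ is the port of a matroid with rank function $r$. Then $F_j$ is the port of the matroid $M_j$ on $B+p$ with rank function $r_j(A)=r(A\cup Y_j)-r(Y_j)$. For $j\ge1$ take $X$ with $\phi(X)=c_j$, and consider the chain $\emptyset\subseteq X\subseteq X+p\subseteq B+p$. By submodularity, each increment of $r_j$ along it is at most the corresponding increment of $r_{j-1}$. The middle increments are $0$ and $1$, respectively. Hence
\begin{equation}\label{drop}
r_0(B+p)-r_J(B+p)\ge J .
\end{equation}

Let $m=|B_0|$, and let $S\subseteq B_\infty$ be any set with $\phi(S)$ finite. One exists by (A). In $F_0$ the coalition $S\cup B_0$ loses, but it wins with any further player. By the exchange property, $(S\cup B_0)+p$ spans $M_0$, so $r_0(B+p)\le|S|+m+1$. In $F_J$ the coalition $S$ is minimal winning, so $r_J(B+p)\ge|S|$ by (M1). Now \eqref{drop} gives $J\le m+1$.

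On the other hand, $\phi(S)+\sum_{i\in A}a_i$ is a finite value of $\phi$ for every $A\subseteq B_0$. Any $m$ positive numbers have at least $m+1$ subset sums. If two of them satisfy $a_x<a_y$, they have at least $m+2$, namely $0<a_x<a_y<a_x+a_y<\cdots$. This proves (i). It also shows that $J=m+1$, so that both rank estimates are equalities. Thus, for \emph{every} $S\subseteq B_\infty$ with $\phi(S)$ finite,
\begin{equation}\label{tight}
\phi(S)=c_J,\qquad S\text{ is independent in }M_0,\qquad S\text{ is a basis of }M_J .
\end{equation}

\medskip\noindent\emph{Step 3: the lexicographic rule.}
Put two players of $B_\infty$ in the same class if the limit of the difference of their weights is finite. List the classes $B_1,\ldots,B_s$ from the heaviest to the lightest. Let $\mathbf k=(k_1,\ldots,k_s)$ be the profile of some subset of $B_\infty$ on which $\phi$ is finite. Then $\phi$ is finite on every set $S$ of profile $\mathbf k$, so \eqref{tight} holds for all these sets. Put $c=c_J$.

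Let the profile of $X$ first differ from $\mathbf k$ in class $i$. Choose $S$ of profile $\mathbf k$ so that it agrees with $X$ on the earlier classes and one of $S\cap B_i$, $X\cap B_i$ contains the other.

Suppose there is $x\in(X\setminus S)\cap B_i$. By (M2), $S+x$ is independent in $M_0$. For every $y\in S$ from a later class, $\phi(S+x-y)=\infty$, so $S+x-y$ wins in $F_0$. By (M3) the minimal winning subset of $S+x$ omits all such $y$. It is therefore contained in $X$, and $\phi(X)=\infty$.

Suppose instead that there is $y\in(S\setminus X)\cap B_i$. For every $x\notin S$ from a later class, $\phi(S-y+x)=-\infty$, so $S-y+x$ does not span $M_J$. As $S$ is a basis, $x$ lies in the closure of $S-y$. Hence all of $X$ lies in this closure, while $p$ does not. So $X$ loses in $F_J$, and $\phi(X)=-\infty$.
\end{proof}

\begin{example}\label{two}
Consider the games with $n$ players of weight $1$
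\[
[n/2;\sqrt n,\sqrt n,1,\ldots,1]\qquad\text{and}\qquad[n/2;2\sqrt n,\sqrt n,1,\ldots,1].
\]
By Proposition~\ref{suff}, the distance from the first game to the ideal games tends to zero. For the second game this distance is bounded away from zero for large $n$: divide the weights and the quota by $\sqrt n$ and apply Proposition~\ref{structure}(i) along any subsequence.
\end{example}

\section{The Main Theorem}

Let $\mathcal C_\tau$ consist of the ideal weighted games and of all compositions
\[
H_1\circ\cdots\circ H_s\circ O\qquad(s\ge0),
\]
where each $H_i$ is a $k_i$-out-of-$n_i$ game and $O$ is $\tau$-oceanic.

\begin{theorem}\label{main}
\begin{itemize}
\item[(i)] For every $\varepsilon>0$ there is $\tau>0$ such that every game in $\mathcal C_\tau$ is $\varepsilon$-close to an ideal game.
\item[(ii)] For every $\varepsilon>0$ there is $\delta>0$ such that every weighted game that is $\delta$-close to an ideal game is $\varepsilon$-close to a game in $\mathcal C_\varepsilon$.
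\end{itemize}
Consequently, for weighted games $G_n$, the distance from $G_n$ to the ideal games tends to zero if and only if the distance from $G_n$ to $\mathcal C_{\tau_n}$ tends to zero for some $\tau_n\to0$.
\end{theorem}

\begin{proof}
Part (i) is Proposition~\ref{suff}, and the last sentence follows from (i) and (ii). Suppose that (ii) fails for some $\varepsilon$. Then there are weighted games $G_n=[q;w]$ and ideal games $G'_n$ such that $d(G_n,G'_n)\to0$ and no $G_n$ is $\varepsilon$-close to a game in $\mathcal C_\varepsilon$. Number the players by decreasing weight, as in Section~5.

We claim that, for fixed $h$ and large $n$, the game $G_n$ is not $\varepsilon/3$-close to an $h$-junta. Suppose it is. By Markov's inequality, at least half of its sections on the first $h$ players are $2\varepsilon/3$-close to that junta. All but a fraction $2^hd(G_n,G'_n)$ of these sections coincide with the corresponding sections of $G'_n$. A section with both properties is weighted and ideal. With dummies added it is $\varepsilon$-close to $G_n$, a contradiction.

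Fix $k$ with $k^{-1/2}\le\varepsilon/6$. By the claim, $w_k>0$ for large $n$, and we scale so that $\sigma_k=1$. By the claim and Lemma~\ref{junta}, for each fixed $h\ge k$ we have $\sigma_{h+1}^2>\varepsilon w_k^2/6$ for large $n$. Pass to a diagonal subsequence along which $a_i=\lim w_i$ exists for every $i$, and the other limits in (A) exist for every finite initial segment $B$ of players.

If $a_k>0$, then $1-\sum_{i=k}^ha_i^2=\lim\sigma_{h+1}^2\ge\varepsilon a_k^2/6$ for all $h\ge k$. If $a_k=0$, then $a_i=0$ for all $i\ge k$. In both cases
\[
\sum_{i\ge k}a_i^2<1 .
\]
So we can let $h_n\to\infty$ so slowly that $\sigma_{h_n+1}$ stays bounded away from zero. Put $Q=\{i:i>h_n\}$. Then $\max_{i\in Q}w_i\le(h_n-k+1)^{-1/2}\to0$.

Fix $h\ge k$. Let $B=\{i\le h:a_i>0\}$, and let $R$ consist of the other players. Then (B) holds. If $\phi$ had no finite value, Chebyshev's inequality would make $G_n$ $o(1)$-close to an $h$-junta, contrary to the claim. So (A) holds as well, and Proposition~\ref{structure} applies.

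As $h$ is arbitrary, all the finite positive $a_i$ have a common value $a$ (take $a=1$ if there are none). There are only finitely many of them, because $\sum_{i\ge k}a_i^2<1$. Now take $h$ so large that $B$ contains every $i$ with $a_i>0$. Then the mesh of the weights on $R$ tends to zero.

In the notation of Proposition~\ref{structure}, put $H_i=H_{|B_i|+1,\,k_i+1}$. Let $O_n$ be the game on $B_0\cup R$ with weight $a$ on $B_0$, the weights $w_i$ on $R$, and quota $\frac12w(R)-c$. Consider $H_1\circ\cdots\circ H_s\circ O_n$, with $B_i$ as the further players of $H_i$. In this game a coalition wins if its profile on $B_\infty$ is lexicographically greater than $\mathbf k$ and loses if the profile is smaller. If the profile equals $\mathbf k$, then $O_n$ decides.

Fix $X\subseteq B$, and let $Y\subseteq R$ be random. We have $\phi(X)=\phi(X\cap B_\infty)+a|X\cap B_0|$. If this is infinite, the composition and $G_n$ agree on $X\cup Y$ with probability $1-o(1)$, by Proposition~\ref{structure}(ii) and Chebyshev's inequality. If it is finite, they disagree only when $w(Y)$ lies in an interval of length $o(1)$, which has probability $o(1)$ by \eqref{BE}. So the distance between the two games tends to zero. But $O_n$ is $\varepsilon$-oceanic for large $n$, which contradicts the choice of $G_n$.
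\end{proof}

The proofs give no useful bound on $\tau$ or $\delta$. We do not know the true rate of convergence, even for the games with two weights treated in the Appendix.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Beimel, A., Tassa, T., \& Weinreb, E. (2008). Characterizing ideal weighted threshold secret sharing. \emph{SIAM Journal on Discrete Mathematics, 22}, 360--397.
\item Beimel, A., \& Weinreb, E. (2006). Monotone circuits for monotone weighted threshold functions. \emph{Information Processing Letters, 97}, 12--18.
\item Benaloh, J., \& Leichter, J. (1988). Generalized secret sharing and monotone functions. In \emph{CRYPTO '88}.
\item Ben-Or, M., \& Linial, N. (1985). Collective coin flipping, robust voting schemes and minima of Banzhaf values. In \emph{FOCS 1985}.
\item Brickell, E. F., \& Davenport, D. M. (1991). On the classification of ideal secret sharing schemes. \emph{Journal of Cryptology, 4}, 123--134.
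\item Chen, H., Cramer, R., Goldwasser, S., de Haan, R., \& Vaikuntanathan, V. (2007). Secure computation from random error correcting codes. In \emph{EUROCRYPT 2007}.
\item Einy, E., \& Haimanko, O. (2026). Large player classes and approximately weighted voting. arXiv:2610.08968.
\item Erd\H os, P. (1945). On a lemma of Littlewood and Offord. \emph{Bulletin of the American Mathematical Society, 51}, 898--902.
\item Farr\`as, O., \& Guiot, M. (2024). Reducing the share size of weighted threshold secret sharing schemes via Chow parameters approximation. In \emph{TCC 2024}. Cryptology ePrint Archive, 2024/772.
\item Farr\`as, O., \& Padr\'o, C. (2012). Ideal hierarchical secret sharing schemes. \emph{IEEE Transactions on Information Theory, 58}, 3273--3286.
\item Fife, T., \& Oxley, J. (2017). Laminar matroids. \emph{European Journal of Combinatorics, 62}, 206--216.
\item Hameed, A., \& Slinko, A. (2013). A characterization of ideal weighted secret sharing schemes. arXiv:1308.3763. Also \emph{Journal of Mathematical Cryptology, 9} (2015), 227--244.
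\item Kvasov, D., \& Slinko, A. (2026). Compositions of weighted games and almost homogeneity. arXiv:2612.30266.
\item Lin, F., Cheraghchi, M., Guruswami, V., Safavi-Naini, R., \& Wang, H. (2019). Secret sharing with binary shares. In \emph{ITCS 2019}.
\item Milnor, J. W., \& Shapley, L. S. (1978). Values of large games II: Oceanic games. \emph{Mathematics of Operations Research, 3}, 290--307.
\item Mulmuley, K., Vazirani, U. V., \& Vazirani, V. V. (1987). Matching is as easy as matrix inversion. \emph{Combinatorica, 7}, 105--113.
\item Servedio, R. A. (2007). Every linear threshold function has a low-weight approximator. \emph{Computational Complexity, 16}, 180--209.
\item Shamir, A. (1979). How to share a secret. \emph{Communications of the ACM, 22}, 612--613.
\end{list}}

\section{Appendix}

We show that oceanic games cannot be left out of Theorem~\ref{main}. In particular, the approximating games of Corollary~\ref{binary} cannot in general be weighted.

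\begin{proposition}
Let $E_n=[4n;v]$ have $2n$ heavy players of weight $3$ and $2n$ light players of weight $1$. The distance from $E_n$ to the ideal games tends to zero. Its distance to the ideal weighted games is bounded away from zero for large $n$.
\end{proposition}

\begin{proof}
The first statement follows from Corollary~\ref{binary}. Suppose that $d(E_n,G_n)\to0$ along a subsequence, where $G_n=[q;w]$ is ideal. Let $x$ be a heavy player with the largest $w_x$. Split the light players into sets $A$ and $A'$ of size $n$ so that, for some $b\ge0$, we have $w_i\ge b$ on $A$ and $w_i\le b$ on $A'$.

Take independent uniform variables $\omega_i\in[0,1]$, and form three coalitions of the type $\{i:\omega_i\le p_i\}$. All $p_i$ not mentioned are $\frac12$.
\begin{itemize}
\item For $X$, every $p_i$ is $\frac12$.
\item For $X_1$, $p_i=\frac12-2/\sqrt n$ on the heavy players and $p_i=\frac12+9/\sqrt n$ on $A$.
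\item For $X_2$, $p_i=\frac12-2/\sqrt n$ on $A'$ and $p_x=1$.
\end{itemize}
By Lemma~\ref{tilt}, with probability $1-o(1)$ each of them has the same status in $E_n$ and in $G_n$. By Chebyshev's inequality, with probability $1-o(1)$ the coalition $X_1$ arises from $X$ by removing $(4+o(1))\sqrt n$ heavy players and adding $(9+o(1))\sqrt n$ players of $A$, and the set $X\setminus X_2\subseteq A'$ has $(2+o(1))\sqrt n$ members. With probability bounded away from zero, $x\notin X$ and $4n\le v(X)\le4n+\sqrt n$.

Fix an outcome with all these properties. Then $X$ wins and $X_1$, $X_2$ lose in $E_n$, and hence in $G_n$. From $w(X_1)<w(X)$ we get $(9+o(1))b<(4+o(1))w_x$. So $w_x\ge2b$ for large $n$.

Put $Y=X\cap X_2$, so that $X_2=Y+x$. Let $D\subseteq X\setminus X_2$ be minimal such that $Y\cup D$ wins in $G_n$. It is nonempty, because $Y$ loses. The section $G_n[Y]$ on $D+x$ is ideal and hence a port. Fix $y\in D$. Since $w_x\ge w_y$, the coalition $D-y+x$ wins in this section, and it is independent by (M1) and (M2). It still wins after any $z\in D-y$ is removed, because $w_x\ge2b\ge w_y+w_z$. By (M3), $\{x\}$ wins in the section. This means that $X_2$ wins in $G_n$, a contradiction.
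\end{proof}

\end{document}
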